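\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\twosat}{\mathrm{2SAT}}
\newcommand{\dstcon}{\mathrm{DSTCON}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\twsat}{\mathrm{TW\mbox{-}2SAT}}
\newcommand{\pwsat}{\mathrm{PW\mbox{-}3SAT}}
\newcommand{\diff}{\mathrm{DIFF}}
\newcommand{\nfa}{\mathrm{Search\mbox{-}1NFA}}
\newcommand{\uock}{\mathrm{Search\mbox{-}UOCK}}
\newcommand{\hpp}{\mathrm{Max\mbox{-}HPP}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\out}{\mathit{out}}
\newenvironment{problem}[1]
 {\par\medskip\noindent{\sc #1}:\nopagebreak
  \renewcommand{\labelitemi}{$\circ$}\begin{itemize}\setlength{\itemsep}{0pt}}
 {\end{itemize}}

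\begin{document}
\sloppy

\begin{center}
{\Large\bf A Sparsification Theorem for 2SAT and\\[1mm] the Linear Space Hypothesis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami's linear space hypothesis (LSH) concerns $\twosat_3$, the satisfiability problem for 2CNF formulas with at most three occurrences of each variable. It states that no deterministic polynomial-time algorithm solves this problem on $n$ variables in $O(n^{1-\varepsilon})$ space for a constant $\varepsilon>0$. Yamakami characterized LSH by two other sparse problems and left open whether it is equivalent to the same statement for unrestricted $\twosat$. We prove that it is. If $0<a<1$ and $\twosat_3$ is solvable in polynomial time and $n^{a}\polylog(n)$ space, then $\twosat$ is solvable in polynomial time and $n^{2a/(1+a)}\polylog(n)$ space. Thus LSH is exactly the negative answer to Wigderson's question on directed connectivity. We further characterize LSH by $\twosat$ parameterized by the width of a given tree decomposition, by 3SAT with a given path decomposition, and by difference constraints with unary constants. Finally, we raise two of Yamakami's conditional space lower bounds from exponent $1/2$ to the optimal exponent $1$, strengthen a third, and show that each of the three resulting bounds is equivalent to LSH.

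\medskip\noindent{\bf keywords}: 2CNF satisfiability, linear space hypothesis, sparsification, directed connectivity, sub-linear space, treewidth
\end{abstract}

%%%%%%%%%%%%%%%%%%
\section{Background and a Quick Overview}

\subsection{Bounded and Unbounded Occurrences in 2SAT}

Graph search solves the \emph{directed $s$-$t$ connectivity problem} ($\dstcon$) on $n$ vertices in polynomial time and $O(n)$ space. Savitch's algorithm \cite{Sav70} needs only $O(\log^2 n)$ space but takes superpolynomial time. Wigderson \cite{Wig92} asked whether polynomial time and $O(n^{1-\varepsilon})$ space can be achieved together. The best known polynomial-time algorithm, due to Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98}, uses $n/2^{\Theta(\sqrt{\log n})}$ space. The same bounds hold for $\twosat$ with $n$ variables.

Yamakami \cite{Yam17} turned this barrier into a working hypothesis. Let $\twosat_3$ be the restriction of $\twosat$ to formulas in which every variable occurs at most three times. For a problem $P$ with a size parameter $m$, we use the phrase \emph{LSH for $P$ with $m$} for the following statement: there is no constant $a<1$ for which a deterministic algorithm solves $P$ on all instances $x$ in time $|x|^{O(1)}$ and space $m(x)^{a}\polylog(|x|)$. Space bounds of this form are called \emph{sub-linear}. The \emph{linear space hypothesis} (LSH) is this statement for $\twosat_3$ with the number $m_{vbl}$ of variables.

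The characterization theorem of \cite[Theorem 5.6]{Yam17} shows that $\twosat_3$ can be replaced in LSH by $\dstcon$ on graphs of degree at most $3$. It can also be replaced by $\{0,1\}$-linear programming with at most two nonzero entries in each row ($\lp_2$), restricted to at most three nonzero entries in each column. All these problems are sparse, since the number of constraints is linear in the size parameter.

Sparsity is essential to the reductions used there. A 2CNF formula on $n$ variables may have $\Theta(n^2)$ clauses, and the usual translation into $\twosat_3$ then creates $\Theta(n^2)$ variables. Combined with this translation, an $n^{a}$-space algorithm for $\twosat_3$ gives nothing for $\twosat$ unless $a<1/2$. Whether LSH for $\twosat_3$ is equivalent to LSH for $\twosat$ was left open in \cite[Section 5.1]{Yam17}.

\subsection{Sparsification and a Wider Characterization of LSH}

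We remove the sparsity requirement from the characterization theorem. The \emph{space exponent} $\delta(P,m)$ is the infimum of all $a>0$ for which $P$ is solvable deterministically in time $|x|^{O(1)}$ and space $m(x)^a\polylog(|x|)$. We write
\[
\delta_3=\delta(\twosat_3,m_{vbl})\qquad\text{and}\qquad \delta_*=\delta(\twosat,m_{vbl}).
\]
Both numbers lie in $[0,1]$, and LSH says that $\delta_3=1$.

\begin{theorem}[main theorem]\label{main}
\leavevmode
\begin{enumerate}
\item $\delta_3\le\delta_*\le 2\delta_3/(1+\delta_3)$.
\item Each of the following problems has space exponent exactly $\delta_*$.
\begin{enumerate}
\item $\dstcon$ with the number of vertices, and $\lp_2$ with the number of columns.
\item $\twosat$ given together with a tree decomposition, with the size of the largest bag.
\item $\mathrm{3SAT}$ given together with a path decomposition whose bags have size at most $k$, with the size parameter $2^k$, when time $2^{O(k)}|x|^{O(1)}$ is allowed.
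\item Feasibility of systems of inequalities $y_j-y_i\le c$ whose integer constants are written in unary, with the number of unknowns.
\end{enumerate}
\end{enumerate}
Consequently, LSH for $\twosat_3$ is equivalent to LSH for $\twosat$ and to LSH for each problem in (a)--(d).
\end{theorem}

The last sentence follows from (1) and (2), because $2a/(1+a)<1$ whenever $0\le a<1$. The equalities in (2a) are already in \cite{Yam17}. Together with (1), they show that LSH fails exactly when Wigderson's question has a positive answer. Part (2b) goes much further. A polynomial-time $n^{0.99}$-space algorithm for $\twosat_3$ would yield a polynomial-time $w^{0.995}\polylog(|x|)$-space algorithm for 2CNF formulas of arbitrary length that are given with a tree decomposition of bag size $w$.

The central tool is a sparsification procedure (Section \ref{sec:sparse}). For any $d\in\{1,\ldots,n\}$, it decides connectivity in an $n$-vertex graph while storing at most $n/d$ vertices and asking connectivity questions only about induced subgraphs of outdegree less than $d$. The idea is simple. A reachable vertex with many new out-neighbors certifies all of them at the price of one stored name. A vertex with few new out-neighbors contributes few edges that still matter.

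\subsection{Sharp Forms of Three Applications}

In Section \ref{sec:appl} we return to three lower bounds derived from LSH in \cite[Theorems 6.1--6.3]{Yam17}. The table shows the space bounds that LSH rules out for polynomial-time algorithms. Here $m$ is the size parameter used in \cite{Yam17}, and $\varepsilon>0$ and $c\ge0$ are arbitrary constants.

\begin{center}
\begin{tabular}{lll}
\hline
problem & ruled out in \cite{Yam17} & ruled out here\\
\hline
$\nfa$ & $O(m^{1/2-\varepsilon})$ & $O(m^{1-\varepsilon})$\\
$\uock$ & $O(m^{1/2-\varepsilon})$ & $O(m^{1-\varepsilon})$\\
$(1+\frac1k)$-approximation of $\hpp$ & $O(k^{1/3}\log m)$ & $O(k^{c}m^{1-\varepsilon})$\\
\hline
\end{tabular}
\end{center}

In each case we also prove a converse: if LSH fails, then the problem is solvable exactly in polynomial time and sub-linear space.

\subsection{Earlier and Recent Work}

Later papers of Yamakami characterize LSH by the state complexity of automata \cite{Yam18}, by further bounded-degree combinatorial problems \cite{Yam22}, and by $\twosat_3$ measured by input length \cite{Yam24}. I know of no earlier reduction from the dense case to the sparse case that preserves sub-linear space. The recent connectivity algorithms of Edenhofer \cite{Ede26} and of Chmel et al.\ \cite{CDKMR26} use catalytic memory and leave the bound of \cite{BBRS98} in place. The present paper does not improve that bound either, and it does not decide LSH.

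Our sparsification plays the role for LSH that the sparsification lemma of Impagliazzo, Paturi, and Zane \cite{IPZ01} plays for exponential time. Its greedy choice of a small set that controls a large one is in the spirit of the container method of Kleitman and Winston \cite{KW82}. The idea of storing a few reachable vertices and recomputing the others goes back to \cite{BBRS98}, where it is used to shorten paths. We use it to lower degrees.

The other proofs adapt known techniques, namely Savitch's recursion with a large branching factor, separators in trees, and Gabow's scaling method \cite{Gab85}. The closest result to Theorem \ref{main}(2b) is that of Jain and Tewari \cite{JT19}, who solve $\dstcon$ in polynomial time and $O(w\log n)$ space from a tree decomposition of width $w$. Allender et al.\ \cite{ACLPT14} and Pilipczuk and Wrochna \cite{PW16} related the space needed on path decompositions to the simulation of nondeterministic machines, allowing constant factors in the width. Theorem \ref{main}(2c) keeps track of the exact base of the exponential, as Iwata and Yoshida \cite{IY15} and Lampis \cite{Lam24} do for running time.

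%%%%%%%%%%%%%%%%%%
\section{Basic Notions and Notation}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and logarithms have base $2$. An algorithm is a deterministic multi-tape Turing machine with a read-only input tape and a write-once output tape. Only the work tapes count toward its space. In particular, the write-once query tape of an oracle machine does not count. An algorithm for a search problem outputs a solution if there is one, and the symbol $\bot$ otherwise.

Graphs are directed and have no parallel edges, unless stated otherwise. For a graph $G=(V,E)$, let $\out(u)=\{v\mid(u,v)\in E\}$, and let $G[U]$ be the subgraph induced by $U\subseteq V$. We write $u\leadsto v$ if there is a walk, possibly of length $0$, from $u$ to $v$. The number of vertices is denoted by $m_{ver}$.

A $k$CNF formula has at most $k$ literals in each clause and no repeated clauses. Variables and vertices are numbered consecutively. An instance of $\lp_2$ is a system $Ay\ge b$ with at most two nonzero entries in each row of $A$, whose entries are rationals of logarithmic bit length. The question is whether it has a $\{0,1\}$-solution, and $m_{col}$ is the number of columns of $A$.

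\begin{definition}
Let $P$ be a problem and let $m$ map its instances to positive integers. Then $\delta(P,m)$ is the infimum of all $a>0$ for which some algorithm solves $P$ on all instances $x$ in time $|x|^{O(1)}$ and space $m(x)^a\polylog(|x|)$. The algorithm and both hidden polynomials may depend on $a$.
\end{definition}

In \cite{Yam17}, LSH is stated with time polynomial in $m(x)$. For $\twosat_3$, $\twosat$, and $\dstcon$ this makes no difference, because $|x|\le m(x)^{O(1)}$. For problems whose instances can be much longer than their size parameter, we allow time polynomial in $|x|$, as do \cite[Section 6]{Yam17} and \cite{Yam22}.

We often run an algorithm on a \emph{virtual input}, that is, a string which is never stored. We keep the position of the input head in binary and call a subroutine to recompute the scanned symbol at each step. The number of calls is at most the running time of the simulated algorithm, and successive calls reuse the same space. When this is done recursively, the space is the sum of the local spaces along one branch of the recursion. The time is polynomial as long as both the total number of invocations and the local time of each invocation are polynomial.

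The next lemma collects standard reductions; compare \cite[Propositions 4.1, 5.7, and 5.8]{Yam17}. It includes Theorem \ref{main}(2a).

\begin{lemma}\label{standard}
\leavevmode
\begin{enumerate}
\item $\delta(\dstcon,m_{ver})=\delta(\lp_2,m_{col})=\delta_*\le 1$.
\item From a graph with $e$ edges and two vertices $s,t$, one can construct in logarithmic space an instance of $\twosat_3$ with at most $2e+2$ variables that is unsatisfiable iff $s\leadsto t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The \emph{implication graph} of a 2CNF formula on $n$ variables has the $2n$ literals as vertices. Each clause $u\vee v$ contributes the edges $(\overline u,v)$ and $(\overline v,u)$, where a unit clause $u$ is read as $u\vee u$. The formula is unsatisfiable iff $y\leadsto\overline y$ and $\overline y\leadsto y$ for some variable $y$ \cite{APT79}. Conversely, $s\leadsto t$ holds in $G=(V,E)$ iff the formula
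\[
\phi_G=s\wedge\overline t\wedge\bigwedge_{(u,v)\in E}(\overline u\vee v)
\]
is unsatisfiable. Hence $\delta(\dstcon,m_{ver})=\delta_*$, and graph search shows that this number is at most $1$.

A nonzero row of an $\lp_2$ instance forbids some of the at most four assignments to its variables, and each forbidden assignment is excluded by one clause. Zero rows are checked directly. In the other direction, each clause is a linear inequality in its variables. Neither translation adds variables.

(2) The formula $\phi_G$ has $2e+2$ occurrences of variables. If a variable occurs $j\ge2$ times, replace its occurrences by new variables $y_1,\ldots,y_j$ and add the clauses $\overline{y_i}\vee y_{i+1}$ for $i\in[j]$, where $y_{j+1}=y_1$. These clauses force the new variables to be equal, and each new variable occurs three times.
\end{proof}

For each $b>\delta_*$, we fix an algorithm $A_b$ that solves $\dstcon$ on $n\times n$ adjacency matrices in time $n^{O(1)}$ and space $O(n^b)$. It exists by Lemma \ref{standard}(1), since the strict inequality absorbs the polylogarithmic factor.

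%%%%%%%%%%%%%%%%%%
\section{Sparsification in Sub-Linear Space}\label{sec:sparse}

We prove a statement that covers arbitrary space bounds and implies Theorem \ref{main}(1).

\begin{theorem}[sparsification theorem]\label{sparsify}
Let $f$ be nondecreasing, and suppose that $\twosat_3$ with $N$ variables is solvable in polynomial time and space $f(N)$. Then $\twosat$ with $n\ge2$ variables is solvable in polynomial time and space
\[
O\Bigl(\min_{d\in[n]}\Bigl\{\frac nd\log n+f(4dn)\Bigr\}\Bigr).
\]
\end{theorem}

The theorem rests on the following unconditional lemma about graphs.

\begin{lemma}\label{graph-sparsify}
There is a polynomial-time oracle algorithm that takes a graph $G$ with $n\ge2$ vertices, two vertices $s,t$, and an integer $d\in[n]$, and decides whether $s\leadsto t$ in space $O((n/d)\log n)$. Each of its queries is an instance of $\dstcon$ on an induced subgraph of $G$ in which every outdegree is less than $d$.
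\end{lemma}

We first derive the two theorems from the lemma.

\begin{proof}[Proof of Theorem \ref{sparsify}]
Fix $d\in[n]$. We must answer $2n$ connectivity questions about the implication graph, which has $2n$ vertices. We answer each of them by Lemma \ref{graph-sparsify}. Every queried graph has at most $2n(d-1)$ edges, so Lemma \ref{standard}(2) turns the query into an instance of $\twosat_3$ with at most $4n(d-1)+2\le4dn$ variables. We run the assumed algorithm on this instance as a virtual input. The whole procedure uses space $O((n/d)\log n+f(4dn))$, and its time is bounded by a polynomial that does not depend on $d$.

We need not know the best $d$ in advance. For $\sigma=1,2,\ldots$, run the procedure with each $d\in[n]$, abort any run that uses more than $\sigma$ cells, and return the answer of the first run that finishes. This takes polynomial time and attains the stated minimum.
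\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Since $\twosat_3$ is a restriction of $\twosat$, we have $\delta_3\le\delta_*\le1$. This settles the case $\delta_3=1$. Otherwise, take any $a\in(\delta_3,1)$, and apply Theorem \ref{sparsify} with $f(N)=N^a\polylog(N)$. For $d=\lceil n^{(1-a)/(1+a)}\rceil$, both $n/d$ and $(4dn)^a$ are $O(n^{2a/(1+a)})$. Hence $\delta_*\le 2a/(1+a)$. Now let $a$ tend to $\delta_3$.
\end{proof}

It remains to prove the lemma.

\begin{proof}[Proof of Lemma \ref{graph-sparsify}]
Let $G=(V,E)$. The algorithm stores a set $S\subseteq V$, which determines the set
\[
C=\{s\}\cup\bigcup_{u\in S}\out(u)
\]
of \emph{covered} vertices. A vertex $u$, covered or not, is \emph{heavy} if $|\out(u)\setminus C|\ge d$. Let $U$ be the set of vertices that are neither covered nor heavy. Since $U\cap C=\varnothing$, every outdegree in $G[U]$ is less than $d$. The sets $C$ and $U$ are not stored, because membership in them can be decided from $G$ and $S$ in $O(\log n)$ additional space.

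Call a vertex $v$ \emph{visible} if there is a walk from a vertex of $C$ to $v$ all of whose interior vertices lie in $U$. Equivalently, $v$ is visible iff one of the following holds:
\begin{enumerate}
\item[(i)] $v\in C$, or $v$ has an in-neighbor in $C$;
\item[(ii)] there are $y,z\in U$ such that $y$ has an in-neighbor in $C$, $y\leadsto z$ in $G[U]$, and $(z,v)\in E$.
\end{enumerate}
Thus visibility can be tested with at most $n^2$ queries about $G[U]$.

The algorithm starts with $S=\varnothing$. As long as some vertex is both visible and heavy, it adds the first such vertex to $S$; all the notions above then refer to the new set $S$. When no such vertex remains, it accepts iff $t$ is visible.

\emph{Resources.} Adding a heavy vertex to $S$ adds at least $d$ vertices to $C$. Hence there are at most $n/d$ additions. The algorithm therefore runs in polynomial time. It stores only $S$ and a constant number of counters, which take $O((n/d)\log n)$ space.

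\emph{Soundness.} If every vertex of $S$ is reachable from $s$, then so is every covered vertex, and hence every visible vertex. Initially $S$ is empty, and only visible vertices are added to it. By induction, all visible vertices are reachable from $s$ at every stage.

\emph{Completeness.} Let $Z$ be the set of visible vertices at termination. It contains $s$. We claim that no edge leaves $Z$. Let $u\in Z$ and $(u,v)\in E$. If $u\in C$, then $v$ is visible by (i). Suppose that $u\notin C$. Since the algorithm has terminated and $u$ is visible, $u$ is not heavy, and so $u\in U$. Append the edge $(u,v)$ to a walk that witnesses the visibility of $u$. All interior vertices of the new walk lie in $U$, so $v\in Z$. This proves the claim. Therefore $Z$ contains every vertex reachable from $s$.
\end{proof}

We note two further consequences. First, even a small improvement on \cite{BBRS98} needs to be found only for sparse instances. Suppose that Theorem \ref{sparsify} applies with $f(N)=N/2^{\omega(\sqrt{\log N})}$. Taking $d=\lceil2^{c\sqrt{\log n}}\rceil$ for arbitrarily large constants $c$ shows that the resulting algorithm for $\twosat$ uses $n/2^{\omega(\sqrt{\log n})}$ space.

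Second, the queries in Lemma \ref{graph-sparsify} stay within any class of graphs that is closed under induced subgraphs. For example, Bhore and Jain \cite{BJ21} solve $\dstcon$ in polynomial time and $O(\sqrt e\log n)$ space on graphs with $e$ edges whose underlying undirected graph is chordal. Their bound saves nothing on dense graphs. Lemma \ref{graph-sparsify} with $d=\lceil n^{1/3}\rceil$ turns it into $O(n^{2/3}\log n)$ for all such graphs.

%%%%%%%%%%%%%%%%%%
\section{Further Characterizations of LSH}\label{sec:char}

We now prove parts (2b), (2c), and (2d) of Theorem \ref{main} as Propositions \ref{tw}, \ref{pw}, and \ref{diffprop}. The algorithms below apply $A_b$ to graphs whose edges are themselves computed by $A_b$. Such graphs can be dense even when the input is sparse. This is why Section \ref{sec:sparse} is needed to connect these results to LSH.

\subsection{2SAT with a Tree Decomposition}

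A \emph{tree decomposition} of a graph is a tree $T$ with a set $B_p$ of vertices, called a \emph{bag}, at each node $p$. The two ends of every edge must lie in a common bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. We assume that $T$ is rooted and given by parent pointers. If $T$ is a path, we speak of a \emph{path decomposition}. A decomposition of a CNF formula is a decomposition of its \emph{primal graph}, the undirected graph in which two variables are adjacent when they occur in a common clause.

\begin{problem}{2SAT with a Tree Decomposition (TW-2SAT)}
\item {\sc Instance:} a 2CNF formula $\phi$ and a tree decomposition of $\phi$.
\item {\sc Question:} is $\phi$ satisfiable?
\end{problem}

The size parameter $m_{tw}$ is the size of the largest bag.

\begin{proposition}\label{tw}
$\delta(\twsat,m_{tw})=\delta_*$.
\end{proposition}

We need the corresponding algorithm for graphs.

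\begin{lemma}\label{tw-graph}
For every $a>\delta_*$, an instance $x$ of $\dstcon$ that includes a tree decomposition with bags of size at most $w$ can be solved in time $|x|^{O(1)}$ and space $w^a\polylog(|x|)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{tw}]
A single bag containing all variables is a tree decomposition, so the exponent is at least $\delta_*$. Conversely, replacing each variable in each bag by its two literals gives a tree decomposition of the implication graph with bags of size at most $2m_{tw}$. Lemma \ref{tw-graph} now gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tw-graph}]
We may assume that $w\ge2$. Choose $b\in(\delta_*,a)$ and a rational $\gamma\in(0,1)$ with $b(1+\gamma)\le a$ and $\gamma\le a$. Put $r=\lceil w^\gamma\rceil\ge2$. Let $G=(V,E)$ be the graph and $T$ the tree of the decomposition. For a subtree $K$ of $T$, let $G_K$ be the graph on $V$ formed by those edges of $G$ whose ends lie in a common bag $B_p$ with $p\in K$. Thus $G_T=G$. We describe a recursive procedure that decides, given $K$, $u$, and $v$, whether $u\leadsto v$ in $G_K$.

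\emph{Splitting $K$.} Start with $X=\varnothing$. For a node $p$ of $K-X$, let $Q(p)$ consist of $p$ and its descendants in the same component of $K-X$. As long as some node $p$ satisfies $|Q(p)|>|K|/r$, add a deepest such node to $X$, breaking ties by index. After this step, the other nodes of $Q(p)$ lie in components of size at most $|K|/r$, from which no node is chosen later. The sets $Q(p)$ of the chosen nodes are therefore pairwise disjoint. At the end, $|X|<r$ and every component of $K-X$ has at most $|K|/r$ nodes. Note that $X$ depends only on $K$.

\emph{The recursive step.} Let $Y=\{u,v\}\cup\bigcup_{p\in X}B_p$, so that $|Y|\le rw+2$. Define a graph $H$ on $Y$ as follows: $(y,z)$ is an edge of $H$ if it is an edge of $G_K$, or if $y\leadsto z$ in $G_{K'}$ for some component $K'$ of $K-X$. We claim that $u\leadsto v$ in $G_K$ iff $u\leadsto v$ in $H$.

Every edge of $H$ stands for a walk in $G_K$, which proves one direction. For the other, cut a walk from $u$ to $v$ in $G_K$ at all its visits to $Y$. A segment without interior vertices is an edge of $G_K$, and hence of $H$. Consider any other segment, and let $y'$ be one of its interior vertices. The nodes of $K$ whose bags contain $y'$ form a nonempty subtree that avoids $X$, so they all lie in one component of $K-X$. Consecutive interior vertices share a bag of $K$. Hence this component $K'$ is the same for all interior vertices of the segment. Every edge of the segment has an interior vertex as an end, so the segment is a walk in $G_{K'}$ and yields an edge of $H$. This proves the claim.

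The procedure runs $A_b$ on $(H,u,v)$ as a virtual input. To produce an entry of the adjacency matrix, it makes one recursive call for each component of $K-X$. If $X=K$, it makes no recursive call.

\emph{Space.} A subtree at depth $i$ of the recursion has at most $|T|/r^i$ nodes, so $i\le\log_r|T|$. Let $F$ be the union of the sets $X$ stored by the enclosing invocations. Then $K$ is a component of $T-F$, and we represent it by its top node. Membership in $K$ is tested by following parent pointers, and the same method handles the components of $K-X$ and the sets $Q(p)$. The set $Y$ is not stored, since its $j$th element can be recomputed from $u$, $v$, and $X$. One invocation therefore uses local space $O((rw)^b+r\log|x|)$. The total space is $O(w^a\log^2|x|)$.

\emph{Time.} Since $w\le r^{1/\gamma}$, one run of $A_b$ requests at most $r^c$ matrix entries, for a constant $c$. The distinct subtrees that occur at depth $i$ are pairwise disjoint, and each of them is the argument of at most $r^{ci}\le|T|^c$ invocations. Thus there are at most $|T|^{c+1}$ invocations at each depth. Each has polynomial local time.
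\end{proof}

\subsection{3SAT with a Path Decomposition}

Dynamic programming solves 3SAT along a path decomposition with bags of size $k$ by keeping tables with $2^k$ entries. We show that LSH holds exactly when this base $2$ cannot be lowered in single-exponential time. The padding in the following definition makes ``polynomial time'' mean $2^{O(k)}$ times a polynomial in the unpadded length.

\begin{problem}{3SAT with a Path Decomposition (PW-3SAT)}
\item {\sc Instance:} a 3CNF formula $\phi$, a path decomposition of $\phi$ with bags of size at most $k$, and the string $1^{2^k}$.
\item {\sc Question:} is $\phi$ satisfiable?
\end{problem}

The size parameter is $m_{pw}=2^k$.

\begin{proposition}\label{pw}
$\delta(\pwsat,m_{pw})=\delta_*$.
\end{proposition}

\begin{proof}
Let $B_1,\ldots,B_l$ be the bags in order. Form a layered graph whose $i$th layer consists of the assignments to $B_i$ that satisfy every clause whose variables all lie in $B_i$. Put an edge from an assignment in layer $i$ to one in layer $i+1$ if they agree on $B_i\cap B_{i+1}$. Add a source with edges to the first layer and a sink with edges from the last layer. The variables of each clause lie in a common bag, and the bags containing a given variable are consecutive. Hence $\phi$ is satisfiable iff the sink is reachable from the source. The unions of two consecutive layers form a path decomposition of this graph with bags of size at most $2^{k+1}$. Because of the padding, the construction takes logarithmic space. Lemma \ref{tw-graph} shows that the exponent is at most $\delta_*$.

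Conversely, let $(G,s,t)$ be an instance of $\dstcon$ with $n\ge2$ vertices and at least one edge. Name the vertices by strings of $g=\lceil\log n\rceil$ bits, and let $u[i]$ be the $i$th bit of $u$. Repeat the list of all edges $n$ times to obtain a sequence $(u_1,v_1),\ldots,(u_L,v_L)$. Introduce variables $y_{j,i}$ for $0\le j\le L$ and $i\in[g]$, and variables $z_j$ for $j\in[L]$. For all $i\in[g]$ and $j\in[L]$, impose the constraints $y_{0,i}=s[i]$, $y_{L,i}=t[i]$, and
\[
z_j=0\ \Rightarrow\ y_{j,i}=y_{j-1,i},\qquad\qquad
z_j=1\ \Rightarrow\ \bigl(y_{j-1,i}=u_j[i]\ \text{ and }\ y_{j,i}=v_j[i]\bigr).
\]
Each constraint involves at most three variables, so together they form a 3CNF formula. In a satisfying assignment, the edges with $z_j=1$ form a walk from $s$ to $t$. Every simple $s$-$t$ path is a subsequence of our sequence and so gives a satisfying assignment.

The bags $\{z_j\}\cup\{y_{j,1},\ldots,y_{j,i}\}\cup\{y_{j-1,i},\ldots,y_{j-1,g}\}$, taken in the lexicographic order of $(j,i)\in[L]\times[g]$, form a path decomposition of the formula. They have size $g+2$, and $2^{g+2}\le8n$. The construction takes logarithmic space, so the exponent is at least $\delta_*$.
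\end{proof}

\subsection{Difference Constraints}

The next problem differs from $\lp_2$ in that its unknowns are not confined to $\{0,1\}$.

\begin{problem}{Difference Constraint Problem (DIFF)}
\item {\sc Instance:} a set of inequalities $y_j-y_i\le c$ in unknowns $y_1,\ldots,y_n$, where each $c$ is an integer written in unary with a sign.
\item {\sc Question:} do the inequalities have a common real solution?
\end{problem}

The size parameter is $m_{vbl}=n$.

\begin{proposition}\label{diffprop}
$\delta(\diff,m_{vbl})=\delta_*$.
\end{proposition}

We regard an $n\times n$ matrix $C$ as a weighted complete graph with loops. Let $C^{\ell}(u,v)$ be the least weight of a walk from $u$ to $v$ with exactly $\ell$ edges. In other words, $C^\ell$ is the $\ell$th min-plus power of $C$.

\begin{lemma}\label{minplus}
Let $a>\delta_*$. Given an $n\times n$ matrix $C$ with entries in $\{0,\ldots,W\}$, where $n\ge2$ and $W\ge1$, and given $\ell,u,v\in[n]$, one can compute $C^{\ell}(u,v)$ in time $(nW)^{O(1)}$ and space $n^a\polylog(nW)$.
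\end{lemma}

\begin{proof}[Proof of Proposition \ref{diffprop}]
Represent $y_j-y_i\le c$ by an edge $(i,j)$ of weight $c$, keeping only the least constant for each pair. As is well known, the system is infeasible iff this graph has a cycle of negative weight. Let $W\ge1$ bound the absolute values of the constants. Give weight $nW$ to all missing edges, including missing loops. A closed walk with at most $n$ edges that uses a missing edge then has positive weight. Add $W$ to every weight to obtain a nonnegative matrix $C$. The system is infeasible iff $C^\ell(i,i)<\ell W$ for some $i,\ell\in[n]$. Since the constants are unary, we can take $W\le|x|$, and Lemma \ref{minplus} shows that the exponent is at most $\delta_*$.

Conversely, $s\leadsto t$ holds in $(V,E)$ iff the system consisting of $y_s-y_t\le-1$ and of $y_v-y_u\le0$ for all $(u,v)\in E$ is infeasible. Hence the exponent is at least $\delta_*$.
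\end{proof}

\begin{proof}[Proof of Lemma \ref{minplus}]
Choose $b\in(\delta_*,a)$ and a rational $\gamma\in(0,1)$ with $b(1+3\gamma)\le a$. Put $r=\lceil n^\gamma\rceil$ and $M=nW$, so that $2\le r\le M$. Let $q$ be the least integer with $r^q>M$. Then $q=O(\log M)$ and $r^q\le M^2$.

(1) We first compute the $(u,v)$ entry of the min-plus product of $h\le r$ matrices $C_1,\ldots,C_h$, whose entries lie in $\{0,\ldots,M\}$ and are supplied by a subroutine. Let $\Gamma$ be the layered graph with source $o=(0,u)$, further vertices $(j,y)\in[h]\times[n]$, and all edges from each layer to the next. The edge $e$ from $(j-1,y)$ to $(j,z)$ has weight $c(e)=C_j(y,z)$.

For $0\le i\le q$, put $c_i(e)=\lfloor c(e)/r^{q-i}\rfloor$, and let $D_i(p)$ be the distance from $o$ to the vertex $p$ under the weights $c_i$. Then $D_0=0$, and the required entry is $D_q((h,v))$. For $i\ge1$, we have
\begin{equation}\label{scale}
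r\,c_{i-1}(e)\le c_i(e)\le r\,c_{i-1}(e)+r-1.
\end{equation}
Define the reduced weight of an edge $e=(p,p')$ by
\[
\hat c_i(e)=c_i(e)+rD_{i-1}(p)-rD_{i-1}(p').
\]
It is nonnegative, by the left inequality of (\ref{scale}) and the inequality $D_{i-1}(p')\le D_{i-1}(p)+c_{i-1}(e)$. Along a path the added terms telescope, so the reduced distance from $o$ to $p$ is $D_i(p)-rD_{i-1}(p)$. Applying the right inequality of (\ref{scale}) along a shortest path for $c_{i-1}$ shows that this reduced distance is at most $h(r-1)<r^2$.

Let $\Gamma_i$ be the unweighted graph whose vertices are the pairs $(p,\beta)$, where $p$ is a vertex of $\Gamma$ and $\beta\in\{0,\ldots,r^2-1\}$. It has an edge from $(p,\beta)$ to $(p',\beta')$ iff $e=(p,p')$ is an edge of $\Gamma$ and $\beta'=\beta+\hat c_i(e)$. As reduced weights are nonnegative, every prefix of a shortest path has reduced weight in $\{0,\ldots,r^2-1\}$. Therefore
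\[
D_i(p)=rD_{i-1}(p)+\min\{\beta\mid (o,0)\leadsto(p,\beta)\text{ in }\Gamma_i\}.
\]

We evaluate this formula by at most $r^2$ runs of $A_b$ on the virtual input $\Gamma_i$, which has at most $2nr^3$ vertices. An entry of its adjacency matrix requires one matrix entry $c(e)$ and two values of $D_{i-1}$, which we compute recursively. Since $n\le r^{1/\gamma}$, one invocation makes $r^{O(1)}$ calls. The recursion has depth $q$, so the time and the number of calls to the matrix subroutine are $r^{O(q)}M^{O(1)}=M^{O(1)}$. Apart from that subroutine, the space is $O(q((nr^3)^b+\log M))$, which is at most $n^a\polylog(M)$.

(2) We now compute $C^\ell(u,v)$. If $\ell=1$, we read it from the input. Otherwise, write $\ell=\ell_1+\cdots+\ell_h$ with $h=\min\{r,\ell\}$ and with positive parts that are as equal as possible, the larger ones first. Each $\ell_j$ can be recomputed from $\ell$ and $j$. Apply (1) to $C^{\ell_1},\ldots,C^{\ell_h}$, whose entries are at most $M$ and are computed recursively. If $\ell\le r^i$, then $\ell_j\le r^{i-1}$ for every $j$. This second recursion therefore has depth at most the constant $\lceil1/\gamma\rceil$, and the claimed bounds follow.
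\end{proof}

This completes the proof of Theorem \ref{main}.

%%%%%%%%%%%%%%%%%%
\section{Three Applications That Characterize LSH}\label{sec:appl}

The lower bounds in \cite[Section 6]{Yam17} unroll an $n$-vertex graph over $n$ steps, which squares the size parameter. The next lemma shows that $n^\gamma$ steps are enough for any fixed $\gamma>0$.

\begin{lemma}\label{short}
Let $a>0$, let $\gamma\in(0,1)$ be rational, and write $h=\lceil n^\gamma\rceil$. Suppose that one can decide, in polynomial time and $n^a\polylog(n)$ space, whether a given $n$-vertex graph has a walk of at most $h$ edges from $u$ to $v$. Then $\delta_*\le a$.
\end{lemma}

\begin{proof}
Let $G_0$ be the input graph. Let $G_{i+1}$ have an edge $(u,v)$ iff $G_i$ has a walk of at most $h$ edges from $u$ to $v$. The assumed algorithm computes an adjacency of $G_{i+1}$ from the virtual input $G_i$. For $i=\lceil1/\gamma\rceil$, we have $h^i\ge n$, so $(s,t)$ is an edge of $G_i$ iff $s\leadsto t$ in $G_0$. The recursion has constant depth.
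\end{proof}

For $G=(V,E)$, let $G^{(h)}$ be the graph on $\{0,\ldots,h\}\times V$ with an edge from $(j-1,y)$ to $(j,z)$ whenever $j\in[h]$ and either $y=z$ or $(y,z)\in E$. Then $G$ has a walk of at most $h$ edges from $u$ to $v$ iff $(0,u)\leadsto(h,v)$ in $G^{(h)}$.

\subsection{Two NL Search Problems}

The first problem concerns one-way nondeterministic finite automata (1nfa's).

\begin{problem}{1NFA Membership Search Problem (Search-1NFA)}
\item {\sc Instance:} a 1nfa without empty moves, with state set $Q$ and alphabet $\Sigma$, and a string $1^\ell$ with $\ell\ge1$.
\item {\sc Solution:} a word of length $\ell$ that the automaton accepts.
\end{problem}

The size parameter is $m_{nfa}=|Q||\Sigma|\ell$.

\begin{theorem}\label{nfa}
$\delta(\nfa,m_{nfa})=\delta_*$. In particular, this exponent equals $1$ if LSH holds, and it is less than $1$ otherwise.
\end{theorem}

\begin{proof}
For a state $p$ and a number $j\le\ell$, consider the question of whether some word of length $j$ leads from $p$ to a final state. This is an instance of $\dstcon$ with at most $|Q|(\ell+1)+1\le3m_{nfa}$ vertices. With such questions we first test whether a solution exists. We then output a solution letter by letter, always choosing a transition after which the word can still be completed. Hence the exponent is at most $\delta_*$.

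Conversely, let $a$ exceed the exponent, and let $\gamma$ and $h$ be as in Lemma \ref{short}. Given $G=(V,E)$ and $u,v\in V$, form the 1nfa over a one-letter alphabet with state set $V$, initial state $u$, and final state $v$, which may move from $y$ to any state in $\out(y)\cup\{y\}$. It accepts the word of length $h$ iff $G$ has a walk of at most $h$ edges from $u$ to $v$. Here $m_{nfa}=nh=O(n^{1+\gamma})$, so Lemma \ref{short} gives $\delta_*\le a(1+\gamma)$. Since $a$ and $\gamma$ were arbitrary, the exponent is at least $\delta_*$. The last assertion follows from Theorem \ref{main}(1).
\end{proof}

The second problem is a knapsack problem for strings.

\begin{problem}{Unique Ordered Concatenation Knapsack Search Problem (Search-UOCK)}
\item {\sc Instance:} strings $w,w_1,\ldots,w_m$ over $\{0,1,\#\}$, where each $w_i$ has at most one occurrence as a substring of $w$.
\item {\sc Solution:} a nonempty sequence of indices $i_1<\cdots<i_k$ with $w=w_{i_1}\cdots w_{i_k}$.
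\end{problem}

The size parameter is $m_{elm}=m$. In the reduction below it counts edges, so the lower bound itself uses sparsification.

\begin{theorem}\label{uock}
The exponent $\delta(\uock,m_{elm})$ equals $1$ if LSH holds, and it is less than $1$ otherwise.
\end{theorem}

\begin{proof}
Form a graph on those indices $i$ for which $w_i$ occurs in $w$. Put an edge from $i$ to $j$ if $i<j$ and the occurrence of $w_j$ begins where that of $w_i$ ends. Add a source with edges to the indices of prefixes of $w$, and a sink with edges from the indices of suffixes of $w$. This graph is acyclic, has at most $m+2$ vertices, and can be constructed in logarithmic space. Its paths from the source to the sink are exactly the solutions. We output one by repeatedly moving to an out-neighbor from which the sink is reachable. Hence the exponent is at most $\delta_*\le1$. By Theorem \ref{main}(1), it is less than $1$ if LSH fails.

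Conversely, suppose that the exponent is less than a rational $a<1$. Let $\gamma$ and $h$ be as in Lemma \ref{short}. Number the $N=(h+1)n$ vertices of $G^{(h)}$ layer by layer, so that every edge leads to a larger number. We decide connectivity in $G^{(h)}$ by Lemma \ref{graph-sparsify} with $d=\lceil N^{(1-a)/(1+a)}\rceil$. Each query asks whether $y\leadsto z$ in an induced subgraph $H$ with fewer than $dN$ edges. The query is trivial unless $y<z$ and $H$ has an edge.

Let $\langle i\rangle$ be the binary code of $i$ of the fixed length $\lceil\log(N+1)\rceil$. For $i<j$, put
\[
w_{ij}=\langle i+1\rangle\#\langle i+2\rangle\#\cdots\langle j\rangle\#.
\]
Take $w=w_{yz}$, and list the strings $w_{ij}$ for the edges $(i,j)$ of $H$ in lexicographic order of $(i,j)$. The symbols $\#$ force any occurrence of $w_{ij}$ in $w$ to be aligned with the codes. As the codes are distinct, there is at most one occurrence, and the instance is valid. A concatenation of listed strings equals $w$ iff their edges form a path from $y$ to $z$. The edges of such a path automatically appear in the list in increasing order. Thus $y\leadsto z$ in $H$ iff this instance has a solution, and its size parameter is less than $dN$.

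The whole procedure takes polynomial time and space
\[
\bigl(N/d+(dN)^a\bigr)\polylog(N)\le N^{2a/(1+a)}\polylog(N).
\]
By Lemma \ref{short}, $\delta_3\le\delta_*\le(1+\gamma)\cdot2a/(1+a)$. This is less than $1$ for small $\gamma$, so LSH fails.
\end{proof}

\subsection{An NL Optimization Problem}

The last problem is Tantau's hot potato problem, in the form used in \cite{Yam17}.

\begin{problem}{Maximum Hot Potato Problem (Max-HPP)}
\item {\sc Instance:} an $N\times N$ matrix $A$ with entries in $[N]$, a length $\ell\in[N]$, and an index $i_1\in[N]$.
\item {\sc Solution:} a sequence $(i_1,\ldots,i_\ell)$ of indices in $[N]$.
\item {\sc Measure:} the weight $\sum_{j=1}^{\ell-1}A_{i_ji_{j+1}}$, which is to be maximized.
\end{problem}

The size parameter is $m_{col}=N$. A solution is \emph{$(1+\frac1k)$-approximate} if the optimum is at most $1+\frac1k$ times its weight.

\begin{theorem}\label{hpp}
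\leavevmode
\begin{enumerate}
\item If LSH holds, then for no constants $c\ge0$ and $\varepsilon\in(0,1)$ can an algorithm find $(1+\frac1k)$-approximate solutions of $\hpp$ on all inputs $(x,k)$ in time $(k|x|)^{O(1)}$ and space $O(k^c\,m_{col}(x)^{1-\varepsilon})$.
\item If LSH fails, then for some $\varepsilon>0$ optimal solutions of $\hpp$ can be found in polynomial time and space $O(m_{col}(x)^{1-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that such an algorithm exists. Choose a positive rational $\gamma<\varepsilon/(c+1)$, and put $h=\lceil n^\gamma\rceil$. Given an $n$-vertex graph $G$ and vertices $u,v$, delete from $G^{(h)}$ all vertices of layer $h$ other than $(h,v)$. This leaves $N=hn+1$ vertices. Let $A$ have the entry $2$ at the edges of this graph and the entry $1$ everywhere else. Take the length $\ell=h+1\le N$ and the start index $(0,u)$.

The optimum is $2h$ if $G$ has a walk of at most $h$ edges from $u$ to $v$, and it is at most $2h-1$ otherwise. Run the algorithm with $k=2h$. In the first case, its solution has weight at least $4h^2/(2h+1)>2h-1$, and hence exactly $2h$. We can add up the weight as the solution is produced, without storing the solution. Thus we distinguish the two cases in polynomial time and space
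\[
O\bigl(h^c(hn)^{1-\varepsilon}\bigr)\le O\bigl(n^{1-\varepsilon+(c+1)\gamma}\bigr).
\]
Lemma \ref{short} gives $\delta_3\le\delta_*<1$, which contradicts LSH.

(2) If LSH fails, then $\delta_*<1$ by Theorem \ref{main}(1). Put $C(i,j)=N-A_{ij}$. Among sequences of a fixed length, maximizing the weight under $A$ is the same as minimizing it under $C$. Let $R_0(i)=0$ and $R_p(i)=\min_jC^p(i,j)$ for $p\ge1$. When the current index is $i$ and $p\ge1$ steps remain, output an index $j$ that minimizes $C(i,j)+R_{p-1}(j)$ and continue from $j$. This produces an optimal solution. Lemma \ref{minplus}, applied with any $a\in(\delta_*,1)$, computes the required values in polynomial time and $N^a\polylog(N)$ space.
\end{proof}

%%%%%%%%%%%%%%%%%%
\section{A Short Discussion and Open Questions}

LSH was formulated for a very restricted class of formulas. Theorem \ref{main} shows that this restriction does not make the hypothesis any stronger. A refutation on formulas with three occurrences of each variable would extend to all 2CNF formulas, to long formulas given with a tree decomposition, and to difference constraints with unary constants. Conversely, a proof that any one of these problems has exponent $1$ would prove LSH. Besides the truth of LSH, the following questions remain.

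\begin{enumerate}
\item Is $\delta_*=\delta_3$? Theorem \ref{main}(1) gives equality when $\delta_3$ is $0$ or $1$, but leaves a gap in between.

\item Yamakami \cite{Yam17} also asks whether $\twosat$ reduces to $\twosat_3$ by \emph{short} reductions, which must work in $n^\varepsilon\polylog(n)$ space for every $\varepsilon>0$ and query only formulas with $O(n)$ variables. Our reduction trades $O((n/d)\log n)$ space against queries with $O(dn)$ variables, so it does not answer this question.

\item Does $\delta_*<1$ imply $\delta_*=0$? If so, LSH would be equivalent to the statement that, for some $\varepsilon>0$, some problem in $\mathrm{NL}$ cannot be solved in polynomial time and $O(|x|^\varepsilon)$ space.

\item Does Proposition \ref{tw} hold when the tree decomposition is not supplied?
\end{enumerate}

%%%%%%%%%%%%%%%%%%
\end{document}
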